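\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem*{definition*}{Definition}
\newtheorem*{example*}{Example}
\newtheorem*{remark*}{Remark}

\newcommand{\Core}{\operatorname{Core}}
\newcommand{\R}{{\mathbb R}}

\title{Waiting to Be Last:\\A Short Proof that the Shapley Flow Is Not Voluntary in Nonadditive Convex Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Shapley flow pays each player her marginal contribution as she joins a growing coalition. It is called voluntary if no player ever gains by passing up an offer to join. \citet{Lim2026} proved that in a convex game, where the Shapley allocation is known to lie in the core, this flow is voluntary exactly when the game is additive. We give a short, self-contained proof. Under convexity, an outsider's Bellman equation is solved by a constant, her marginal contribution to the grand coalition, and both directions of the equivalence can be read from this solution. No auxiliary value function, linear characterization, or probabilistic argument is needed. The same idea extends the equivalence from convex games to all games with a nonempty core.
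\end{abstract}

\section{Introduction}
\label{sec:introduction}

One way to deliver the Shapley value is to admit players in random order and hand each newcomer the worth she adds. Her expected receipt is then her Shapley payoff \citep{Shapley1953}. \citet{Lim2026} calls this payment rule the \emph{Shapley flow} and asks whether players would comply with it if they could postpone their entry. The flow is \emph{voluntary} if it is always optimal to accept an offer to enter.

The main theorem of that paper concerns convex games. In these games no coalition can improve on the Shapley allocation, and yet the Shapley flow is voluntary only if the game is additive.

The difficulty in proving this is that voluntariness is defined by a nonlinear recursion for optimal continuation values. The original proof works around the recursion. It introduces a second family of values, generated by universal acceptance, and shows by backward induction that voluntariness is equivalent to linear inequalities in those values. It then writes the inequalities in terms of an expectation over the random coalition that a player joins after declining once. Finally, it finds an event of positive probability that forces one of them to fail.

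We solve the recursion instead. A player who declines every offer enters last and collects her marginal contribution to the grand coalition, however the others are ordered. In a convex game no position pays more. Her value as an outsider is therefore a constant, as one substitution confirms. She is willing to accept every offer precisely when every position pays this constant, and this holds for all players precisely when the game is additive.

The argument gives more than the original statement. In a convex game it identifies every state at which a player strictly prefers to wait, together with her exact gain. It also shows that convexity can be dropped from the theorem's final conclusion: among all games, only the additive ones have both a nonempty core and a voluntary Shapley flow.

\subsection{Related literature}

The entry model, the notion of voluntariness, and Theorem~\ref{thm:main} are due to \citet{Lim2026}. The proof described above runs through Propositions~1 and~3 of that paper. Those propositions apply beyond convex games, and the first also underlies the paper's results on redesigning payments, which we do not revisit. Neither is used here.

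The core statement is classical. It is due to \citet{Shapley1971} and is closely tied to the greedy algorithm of \citet{Edmonds1970}; see also \citet{Ichiishi1981}. We include the standard telescoping argument for completeness and claim no novelty for it. Equally well known is that marginal contributions to the grand coalition bound every core allocation from above, a fact on which \citet{Tijs1981} built the $\tau$-value.

The closest earlier work on entry timing is that of \citet{GeEtAl2024} on incentives for early arrival. They show that marginal-contribution payments provide such incentives in submodular games but not in general. Their condition is imposed separately for each order of the other players, whereas Lim's concerns expected payments. For the Shapley flow theirs is the more demanding one, as the example in Section~\ref{sec:nonconvex} shows, so its failure does not by itself rule out voluntariness.

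Finally, verifying a guessed solution of a Bellman equation is a standard technique, and it is elementary in optimal stopping that one should wait to the end when rewards can only rise; see \citet{ChowRobbinsSiegmund1971} for the general theory. Our contribution is to observe that this settles the dynamic part of Lim's theorem, and that the payoff from waiting is exactly the classical upper bound on the core.

\subsection{Organization}

Section~\ref{sec:flow} fixes notation, and Section~\ref{sec:entry} recalls the entry problem. Section~\ref{sec:results} states the theorem and its extension to games with a nonempty core. Section~\ref{sec:conclusion} offers closing remarks. The appendix contains both proofs in full.

\section{Marginal contributions and the Shapley flow}
\label{sec:flow}

A \emph{game} on the player set $N=\{1,\ldots,n\}$ is a function $v:2^N\to\R$ with $v(\varnothing)=0$. For $i\notin S$, write
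\[
 \Delta_i v(S):=v(S\cup\{i\})-v(S),
 \qquad
 M_i:=\Delta_i v(N\setminus\{i\}).
\]
Thus $M_i$ is the worth that player $i$ adds when she enters last. For $x\in\R^n$, put $x(S):=\sum_{i\in S}x_i$. The game is \emph{additive} if there is an $x\in\R^n$ with $v(S)=x(S)$ for all $S$. It is \emph{convex} if
\[
 \Delta_i v(S)\le\Delta_i v(T)
 \qquad(i\in N,\ S\subseteq T\subseteq N\setminus\{i\}),
\]
and \emph{submodular} if these inequalities are reversed. Its \emph{core} is
\[
 \Core(v):=\{x\in\R^n: x(N)=v(N),\ x(S)\ge v(S)\text{ for all }S\subseteq N\}.
\]
If $S_i^\sigma$ denotes the set of predecessors of $i$ in an order $\sigma$ of the players, the \emph{Shapley allocation} $\phi(v)$ is given by
\begin{equation}
 \phi_i(v):=\frac1{n!}\sum_\sigma\Delta_i v(S_i^\sigma).
 \label{eq:shapley}
\end{equation}

\begin{definition*}[Shapley flow]
Under the Shapley flow $\partial v$, a player $j$ who joins coalition $S$ is paid $\Delta_jv(S)$, and nobody else is paid at that step.
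\end{definition*}

\section{Entry decisions and the value of deferral}
\label{sec:entry}

The protocol of \citet[Section~3]{Lim2026} is as follows. When the current coalition is $S\ne N$, one of the $m(S):=n-|S|$ outsiders is drawn uniformly and offered entry. If she defers, one of the other outsiders is drawn uniformly and enters in her place, and she remains eligible for later offers. The last outsider cannot defer. The \emph{decision states} of player $i$ are therefore the coalitions $S\subsetneq N\setminus\{i\}$. Each player maximizes her expected payment on the assumption that the others always accept.

Let $V_i(S)$ be the optimal value of player $i$ at $S\subseteq N\setminus\{i\}$ under the Shapley flow. At a decision state, accepting is worth $\Delta_iv(S)$, and deferring is worth
\begin{equation}
 B_i(S):=\frac1{m(S)-1}\sum_{j\in N\setminus(S\cup\{i\})}V_i(S\cup\{j\}).
 \label{eq:defer}
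\end{equation}
The optimal values are defined by the Bellman recursion
\begin{align}
 V_i(S)&=\frac1{m(S)}\max\{\Delta_iv(S),B_i(S)\}+\frac{m(S)-1}{m(S)}B_i(S)
 \qquad(S\subsetneq N\setminus\{i\}),
 \label{eq:bellman}\\
 V_i(N\setminus\{i\})&=M_i.
 \label{eq:terminal}
\end{align}
Each value is computed from values at larger coalitions, so the recursion has exactly one solution.

\begin{definition*}[Voluntariness]
The Shapley flow is \emph{voluntary}, or \emph{fully voluntary}, if
\begin{equation}
 \Delta_iv(S)\ge B_i(S)
 \qquad(i\in N,\ S\subsetneq N\setminus\{i\}).
 \label{eq:voluntary}
\end{equation}
\end{definition*}

These are Lim's original recursion and definition, written out for $\partial v$. For a general flow they also contain the payments to $i$ when others enter, and her continuation value after entry, which is an expected sum of such payments. Under $\partial v$ all of these terms are zero.

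\section{Core stability and the option to enter last}
\label{sec:results}

The following is Theorem~1 of \citet{Lim2026}.

\begin{theorem}[Core stability and voluntary entry in convex games]
\label{thm:main}
For every convex game $v$:
\begin{enumerate}
\item $\phi(v)\in\Core(v)$;
\item the Shapley flow is voluntary if and only if $v$ is additive.
\end{enumerate}
In particular, a convex game has both a Shapley allocation in the core and a voluntary Shapley flow exactly when it is additive.
\end{theorem}

The second statement rests on one observation. Convexity gives $\max\{\Delta_iv(S),M_i\}=M_i$, so the constant $M_i$ solves \eqref{eq:defer}--\eqref{eq:terminal}. Hence
\begin{equation}
 V_i(S)=B_i(S)=M_i
 \qquad(S\subsetneq N\setminus\{i\}),
 \label{eq:constant}
\end{equation}
and \eqref{eq:voluntary} asks that each marginal contribution of a player equal her largest one.

Formula \eqref{eq:constant} also describes incentives state by state. In a convex game, player $i$ gains exactly $M_i-\Delta_iv(S)$ by deferring at $S$ and continuing optimally. This gain is largest at $S=\varnothing$. In a nonadditive convex game, some player therefore strictly prefers to decline the very first offer.

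\begin{example*}[A unanimity game]
Let $n=3$, and let $v(S)$ be $1$ if $\{1,2\}\subseteq S$ and $0$ otherwise. Player~1 receives $0$ if she enters first. The original proof compares this with declining once and accepting afterward, a lottery worth $\frac12\cdot1+\frac12\cdot\frac12=\frac34$. Our proof compares it with declining throughout, which pays $M_1=1$ with certainty.
\end{example*}

\begin{remark*}[Other selection probabilities]
The verification of \eqref{eq:constant} uses only that the weights in each of \eqref{eq:defer} and \eqref{eq:bellman} sum to one. The second statement of Theorem~\ref{thm:main} thus remains true if they are replaced by arbitrary state-dependent probabilities, some of which may be zero, with \eqref{eq:voluntary} still required at every decision state.
\end{remark*}

\subsection{What remains without convexity}
\label{sec:nonconvex}

In a general game, entering last need not be optimal, but it is still available. A voluntary Shapley flow must therefore pay player $i$ at least $M_i$ in every position. A core allocation can give her at most $M_i$, since otherwise the remaining players would block. Only additive games reconcile these two bounds.

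\begin{proposition}[Core stability and voluntary entry in arbitrary games]
\label{prop:general}
For every game $v$, the following are equivalent:
\begin{enumerate}
\item $v$ is additive;
\item $\phi(v)\in\Core(v)$ and the Shapley flow is voluntary;
\item $\Core(v)\neq\varnothing$ and the Shapley flow is voluntary.
\end{enumerate}
\end{proposition}

Without the condition on the core, voluntariness implies neither additivity nor submodularity.

\begin{example*}[A voluntary flow with an empty core]
Let $n=3$, and let coalitions of sizes one, two, and three be worth $1$, $3$, and $3$. The three entry positions then pay $1$, $2$, and $0$. When one other player has entered, accepting is worth $2$ and deferring is worth $0$, so an outsider's value is $1$. At the empty coalition both actions are worth $1$. The Shapley flow is therefore voluntary. However, a player would rather be second than first, so the game is not submodular and the order-by-order condition of \citet{GeEtAl2024} fails. The core is empty, because the three constraints for pairs add up to $2x(N)\ge9$, while $v(N)=3$.
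\end{example*}

\section{Conclusion}
\label{sec:conclusion}

Under the Shapley flow, a player facing compliant partners can always secure her marginal contribution to the grand coalition by waiting. In a convex game she can do no better, which determines her value function and shows that the flow is voluntary only under additivity. In an arbitrary game the same amount caps her payoff in the core, so the conflict between stable allocations and voluntary entry extends to every nonadditive game with a nonempty core.

Both arguments use the fact that deferral is free and can be repeated until one outsider remains. They do not address discounting or limits on the number of deferrals.

\appendix
\section{Proofs}

\subsection{Proof of Theorem \ref{thm:main}}

\paragraph{The core.}
Fix a coalition $S$ and an order $\sigma$. By convexity,
\[
 \sum_{i\in S}\Delta_iv(S_i^\sigma)
 \ \ge\
 \sum_{i\in S}\Delta_iv(S\cap S_i^\sigma)
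 \ =\ v(S),
\]
where the second sum telescopes when the members of $S$ are listed in the order $\sigma$. For $S=N$ the two sums coincide. Averaging over $\sigma$ and using \eqref{eq:shapley} gives $\phi(v)\in\Core(v)$.

\paragraph{Voluntariness.}
By convexity, $\Delta_iv(S)\le M_i$ for all $S\subseteq N\setminus\{i\}$. Substitute the constant function $V_i\equiv M_i$ into the recursion. It satisfies \eqref{eq:terminal}. Equation \eqref{eq:defer} gives $B_i(S)=M_i$, so the maximum in \eqref{eq:bellman} equals $M_i$, and \eqref{eq:bellman} holds as well. Since the recursion has only one solution, this proves \eqref{eq:constant}.

Condition \eqref{eq:voluntary} now reads $\Delta_iv(S)\ge M_i$. The reverse inequality always holds, and equality at $S=N\setminus\{i\}$ is the definition of $M_i$. Hence the flow is voluntary if and only if
\[
 \Delta_iv(S)=M_i
 \qquad(i\in N,\ S\subseteq N\setminus\{i\}).
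\]
Every additive game has this property. Conversely, the property gives $v(S)=\sum_{i\in S}M_i$ on adding the members of $S$ one at a time, so $v$ is additive. \qed

\subsection{Proof of Proposition \ref{prop:general}}

Additive games are convex, so statement 1 implies statement 2 by Theorem~\ref{thm:main}. Statement 2 plainly implies statement 3.

Assume statement 3. At each decision state, \eqref{eq:bellman} gives $V_i(S)\ge B_i(S)$, and $B_i(S)$ is an average of values of $V_i$ at larger coalitions. Backward induction from \eqref{eq:terminal} therefore yields $V_i(S)\ge B_i(S)\ge M_i$. By \eqref{eq:voluntary} and the definition of $M_i$, we obtain $\Delta_iv(S)\ge M_i$ for all $S\subseteq N\setminus\{i\}$. Adding members one at a time gives $v(S)\ge\sum_{i\in S}M_i$ for every coalition $S$.

Now take $x\in\Core(v)$. For each $i$,
\[
 x_i=v(N)-x(N\setminus\{i\})\le v(N)-v(N\setminus\{i\})=M_i.
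\]
Consequently, for every $S\subseteq N$,
\[
 v(S)\ \le\ x(S)\ \le\ \sum_{i\in S}M_i\ \le\ v(S).
\]
Equality holds throughout, so $v$ is additive. \qed

\end{document}
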